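# A Short Proof of Stationarity for Chance-Constrained Sequential Convex Programming with Vanishing Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The convergence theorem of Lew, Bonalli and Pavone for chance-constrained sequential convex programming has two assertions, one for eventually constant iterates and one for infinite sequences. This note gives a short proof, using no multiplier theorem, that for $C^1$ data and bounded penalty weights every subsequential limit along which the steps vanish is a Fritz John point. The first assertion follows as stated. The second follows for bounded iterates once its hypothesis of strictly decreasing step lengths is replaced by the property that the original proof uses, namely that some subsequence of steps tends to zero. A correction is unavoidable: a three-variable control problem satisfies all the original assumptions and has no Fritz John cluster point.

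## I. INTRODUCTION

Sequential convex programming (SCP) treats a nonconvex trajectory optimization problem by repeatedly solving convex approximations of it [2], [3]. Lew, Bonalli and Pavone [1] apply it to chance-constrained planning, with linearized hard constraints and a smooth trust region penalty. Their main result [1, Theorem 2] assumes $C^1$ data, bounded iterates, a constraint qualification for each subproblem, and eventually strictly decreasing step lengths. It asserts that

1. an eventually constant sequence of iterates stops at a Karush–Kuhn–Tucker (KKT) point;
2. an infinite sequence has a subsequence converging to a point that satisfies the same conditions with a possibly zero cost multiplier, that is, to a Fritz John point.

The proof in [1] works with multipliers. It applies the KKT theorem to every subproblem, normalizes the multipliers, and extracts a further subsequence along which they converge. It thus rests on the KKT theorem, whose textbook proof uses Farkas' lemma and the implicit function theorem [7]. Since the subproblem constraints are affine, the implicit function theorem can be dropped, but Farkas' lemma and the limit of multipliers remain.

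That proof also infers from the decrease of the step lengths that they tend to zero. The inference fails, and **the second assertion is false as printed**. It therefore cannot be proved in that form. The result proved here contains the first assertion unchanged, and the second in every case where the inference is valid. The printed assumptions have been reused in [6]. The continuous-time analysis in [4] uses hard trust regions whose radii tend to zero, and [5] corrects a different SCP convergence proof.

The principle that asymptotically stationary sequences have Fritz John limits is well known from the theory of sequential optimality conditions [8], [9], and is not claimed as new. The ingredients of the proof below are also classical. The split according to the rank of the equality constraints goes back to Mangasarian and Fromovitz [10], and gradient projection to Rosen [11]. Obtaining a descent direction from a least-norm point is a standard route to theorems of the alternative such as Gordan's [12]; see [13]. The persistence of such a direction at nearby iterates underlies the analysis of feasible direction methods by Topkis and Veinott [14]. An elementary proof of the Fritz John conditions at a minimizer, using a form of Farkas' lemma, appears in [15].

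This note makes three contributions:

1. It combines these ingredients into a self-contained proof of the corrected theorem. A single least-norm point gives either the multiplier or a way to improve a subproblem solution. No KKT theorem, Farkas lemma or sequence of multipliers is needed, and the second assertion needs no constraint qualification.
2. It gives an explicit counterexample to the printed second assertion, valid for every sequence of trust region radii.
3. It shows that the printed assumptions still give the Fritz John conditions up to an error controlled by the limiting step length.

Section II sets up the problem, Section III contains the theorem and its proof, and Section IV gives the counterexample. The error bound is in the Appendix.

*Notations:* Norms and inner products are Euclidean, and gradients are column vectors. Vector inequalities hold componentwise. The Jacobian matrix of $h$ is $H(z)$.

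## II. PROBLEM DEFINITION

In [1], the deterministic reformulation of the chance-constrained problem is written as follows, with $z$ collecting the nominal states and controls.

**Problem 1. Nonconvex Problem** ([1, Problem 4])
$$\min_{z\in\mathbb R^n}\ c(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le 0,$$
where $h:\mathbb R^n\to\mathbb R^r$ and $g:\mathbb R^n\to\mathbb R^s$.

The iterates are $z^{j+1}=z^j+d^j$, where the step $d^j$ is any solution of the next problem.

**Problem 2. Convex Subproblem at $z^j$** ([1, Problem 5])
$$\begin{aligned}\min_{d}\quad&\langle\nabla c(z^j),d\rangle+\psi_j(d)\\ \text{s.t.}\quad&h(z^j)+H(z^j)d=0,\\ &g_i(z^j)+\langle\nabla g_i(z^j),d\rangle\le0,\qquad i=1,\dots,s.\end{aligned}$$

The trust region penalty is
$$\psi_j(d)=\omega_j\sum_B\varphi\big(\|d_B\|^2-\Delta_j\big),\qquad 0\le\omega_j\le\omega_{\max},\quad \Delta_j\ge0.$$
Here $B$ runs over the blocks of a fixed partition of the coordinates, and $\varphi$ is convex and $C^1$ with $\varphi'(t)=0$ for $t\le0$. This covers both the single penalty of [1, Problem 5] and the weighted stagewise penalty of [1, Problem 3].

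The function $\varphi'$ is nonnegative and nondecreasing, and block $B$ of $\nabla\psi_j(d)$ equals $2\omega_j\varphi'(\|d_B\|^2-\Delta_j)\,d_B$. Hence
$$\|\nabla\psi_j(d)\|\le2\omega_{\max}\,\varphi'(\|d\|^2)\,\|d\|.\tag{1}$$

## III. CONVERGENCE GUARANTEES

### A. Necessary Conditions for Optimality

**Definition III.1.** A feasible point $z$ of Problem 1 is a *Fritz John point* if there is $(\alpha,\lambda,\zeta)\ne0$, with $\alpha\ge0$, $\zeta\ge0$ and $\zeta_ig_i(z)=0$ for all $i$, such that
$$\alpha\nabla c(z)+H(z)^\top\lambda+\sum_{i=1}^s\zeta_i\nabla g_i(z)=0.\tag{2}$$
It is a *KKT point* if one can take $\alpha=1$.

In [1], these two notions are called the KKT conditions with $\alpha\ge0$ and with $\alpha=1$.

**Definition III.2.** The *Linear Independence Constraint Qualification* (LICQ) holds at a feasible point if the gradients of the equality constraints and of the active inequality constraints are linearly independent there.

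### B. Assumptions and Proof of the Main Result

The three assumptions of [1] are the following.

**Assumption 1.** *The maps $c,h,g$ are continuously differentiable.*

**Assumption 2.** *Every subproblem has a solution, LICQ for that subproblem holds at $d^j$, and $(z^j)$ is bounded.*

**Assumption 3.** *For all large $j$, $\|d^{j+1}\|<\|d^j\|$.*

Assumption 3 makes $\|d^j\|$ converge, but the limit may be positive. The proof in [1] uses that the steps tend to zero along a subsequence, which is the following condition.

**Assumption 3′.** $\liminf_{j\to\infty}\|d^j\|=0$.

**Theorem 1 (Convergence guarantees).** *Let Assumption 1 hold, and let $d^j=z^{j+1}-z^j$ solve Problem 2 for each $j$. If $z^j\to\bar z$ and $d^j\to0$ along an infinite index set $J$, then $\bar z$ is a Fritz John point of Problem 1. In particular:*

1. *If $z^j=\bar z$ for all large $j$ and the LICQ of Assumption 2 holds, then $\bar z$ is a KKT point.*
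2. *If $(z^j)$ is bounded and Assumption 3′ holds, then a subsequence of $(z^j)$ converges to a Fritz John point.*

*Proof.* All limits are taken along $J$. Passing to the limit in the constraints of Problem 2 gives $h(\bar z)=0$ and $g(\bar z)\le0$.

If the rows of $H(\bar z)$ are linearly dependent, then (2) holds with $\alpha=0$, $\zeta=0$ and some $\lambda\neq0$. So suppose they are independent. The orthogonal projector onto $\ker H(z)$,
$$P(z)=\mathrm{Id}-H(z)^\top\big(H(z)H(z)^\top\big)^{-1}H(z),$$
is then continuous near $\bar z$. Put $I=\{i:g_i(\bar z)=0\}$, $a_0=\nabla c(\bar z)$, and $a_i=\nabla g_i(\bar z)$ for $i\in I$. Let $p$ be the point of least norm in the polytope
$$Q=\operatorname{conv}\big\{P(\bar z)a_i:\ i\in\{0\}\cup I\big\}.$$
For $q\in Q$, the function $t\mapsto\|p+t(q-p)\|^2$ on $[0,1]$ is minimal at $0$, so $\langle q,p\rangle\ge\|p\|^2$. Since $P(\bar z)$ is symmetric and fixes $p$,
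$$\langle a_i,p\rangle=\langle P(\bar z)a_i,p\rangle\ge\|p\|^2,\qquad i\in\{0\}\cup I.\tag{3}$$

Suppose $p\ne0$, and set $v^j=-P(z^j)p$. Then $H(z^j)v^j=0$ and $v^j\to-p$. Also $\nabla\psi_j(d^j)\to0$ by (1). So by (3) and the definition of $I$, for large $j\in J$,
$$\begin{aligned}\langle\nabla c(z^j)+\nabla\psi_j(d^j),\,v^j\rangle&<0,\\ \langle\nabla g_i(z^j),v^j\rangle&<0\qquad(i\in I),\\ g_i(z^j)+\langle\nabla g_i(z^j),d^j\rangle&<0\qquad(i\notin I).\end{aligned}\tag{4}$$
Fix such a $j$. For small $t>0$, the step $d^j+tv^j$ is feasible for Problem 2 by the last two lines of (4), and it costs less than $d^j$ by the first. This contradicts the optimality of $d^j$.

Hence $p=0$. This says that some convex combination $\alpha a_0+\sum_{i\in I}\zeta_ia_i$ lies in $\ker P(\bar z)$, which is the range of $H(\bar z)^\top$. With $\zeta_i=0$ for $i\notin I$, this is (2). The multiplier is nonzero because $\alpha+\sum_i\zeta_i=1$.

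For assertion 1, the subproblem at $\bar z$ has the solution $d=0$, where its active constraint gradients are those of Problem 1 at $\bar z$. By LICQ they are independent, so $\alpha\neq0$ in (2), and we may divide by $\alpha$. For assertion 2, choose a subsequence along which $d^j\to0$, and within it one along which $z^j$ converges. $\square$

The last paragraph also shows that the limit in assertion 2 is a KKT point whenever LICQ holds there.

### C. Shrinking Trust Regions

Assumption 3′ can be secured through the trust region test.

**Corollary 1.** *Let Assumption 1 hold, and let $d^j$ solve Problem 2 for each $j\in\mathbb N$. If $\|d^j\|^2\le C\Delta_j$ for a constant $C$ and $\sum_j\sqrt{\Delta_j}<\infty$, then the whole sequence $(z^j)$ converges to a Fritz John point.*

*Proof.* The steps are summable, so $z^j$ converges and $d^j\to0$. Apply Theorem 1. $\square$

**Remark 1.** Line 15 of [1, Algorithm 1] multiplies the radius by a factor $\kappa<1$, denoted $\alpha$ there. This alone does not drive the radii to zero, since line 11 may enlarge them by a factor $\beta_{\rm succ}$. They do decay geometrically if $\kappa\max\{1,\beta_{\rm succ},\beta_{\rm fail}\}<1$. If line 4 uses the radius $\Delta_j$ for both states and controls, accepted steps satisfy $\|d^j\|^2\le2\Delta_j$. With these choices, Corollary 1 applies to the accepted iterates, provided infinitely many steps are accepted.

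## IV. RESULTS: A CYCLING CONTROL PROBLEM

Consider a noiseless problem with one time step and no obstacles. The control is $(x,y)$, the next state is $\mu=y^2$, and the goal region is $[1,2]$. With $z=(\mu,x,y)$, the problem is
$$\begin{aligned}\min\quad&K(\mu+x^2)\\ \text{s.t.}\quad&\mu-y^2=0,\quad1\le\mu\le2,\quad-1\le x\le1,\quad0\le y\le3.\end{aligned}\tag{5}$$

**Proposition 1.** *Fix any $\varphi$, blocks, weights and radii as in Section II. Let $L=\omega_{\max}\varphi'(5)$ and $K>2L$. Starting from $z^0=(1,1,2)$, every subproblem for (5) has a unique solution, and Assumptions 1, 2 and 3 hold. No cluster point of $(z^j)$ is a Fritz John point.*

*Proof.* Define
$$x_j=(-1)^j,\qquad y_0=2,\qquad y_{j+1}=\tfrac12(y_j+1/y_j).$$
This is Heron's iteration for $\sqrt1$, and $y_j$ decreases strictly to $1$. Hence $\varepsilon_j=y_j-y_{j+1}=\frac12(y_j-1/y_j)$ decreases strictly from $3/4$ to $0$.

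We show by induction that $z^j=(1,x_j,y_j)$. At this point, the linearized equality constraint reads
$$y=y_{j+1}+\frac{\mu-1}{2y_j},\tag{6}$$
and the bounds are unchanged. So $w=(1,-x_j,y_{j+1})$ is feasible for the subproblem. Its step $(0,-2x_j,-\varepsilon_j)$ has squared norm $4+\varepsilon_j^2<5$.

Let $F$ be the subproblem objective as a function of $z=z^j+d$. It is convex, and
$$\nabla F(w)=\big(K,\ (2K-4\theta)x_j,\ -2\theta'\varepsilon_j\big)\qquad\text{for some }\theta,\theta'\in[0,L].$$
For any feasible point $z=(\mu,x,y)$ of the subproblem, (6) gives
$$\langle\nabla F(w),z-w\rangle=\Big(K-\frac{\theta'\varepsilon_j}{y_j}\Big)(\mu-1)+(2K-4\theta)(1+x_jx).$$
Both coefficients are positive, since $K>2L$ and $\varepsilon_j<y_j$. The factors $\mu-1$ and $1+x_jx$ are nonnegative, and both vanish only at $z=w$. By convexity, $w$ is the unique solution, which completes the induction.

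The data are polynomial and the iterates are bounded. The active constraint gradients of the subproblem at $w$ are $(1,0,-2y_j)$, $(-1,0,0)$ and $(0,-x_j,0)$, which are independent. Finally, $\|d^j\|^2=4+\varepsilon_j^2$ decreases strictly. So Assumptions 1, 2 and 3 hold.

The cluster points are $(1,\sigma,1)$ with $\sigma=\pm1$. There, (2) becomes
$$\alpha K(1,2\sigma,0)+\lambda(1,0,-2)+\zeta_1(-1,0,0)+\zeta_2(0,\sigma,0)=0.$$
The third coordinate gives $\lambda=0$. The second gives $2K\alpha+\zeta_2=0$, so $\alpha=\zeta_2=0$. The first then gives $\zeta_1=0$. Thus there is no nonzero multiplier. $\square$

Because the radii are arbitrary, adding $\Delta_j\to0$ to the printed assumptions does not repair the theorem. Requiring the steps to lie in the trust regions does not repair it either, since they do so here when all $\Delta_j\ge5$. Corollary 1 uses both kinds of condition. Like [1, Theorem 2], Proposition 1 concerns the sequence of subproblem solutions. It makes no claim about the model accuracy test in [1, Algorithm 1].

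## V. CONCLUSION

For $C^1$ data and bounded penalty weights, the stationarity of SCP limits with vanishing steps follows from one least-norm point and one perturbation of a subproblem solution. This proves the first assertion of [1, Theorem 2] as stated, and the second under Assumption 3′. Strict decrease of the step lengths cannot replace that assumption.

## REFERENCES

[1] T. Lew, R. Bonalli, and M. Pavone, "Chance-constrained sequential convex programming for robust trajectory optimization," in *European Control Conference*, 2020.

[2] Y. Mao, M. Szmuk, and B. Açıkmeşe, "Successive convexification of non-convex optimal control problems and its convergence properties," in *Proc. IEEE Conf. on Decision and Control*, 2016.

[3] R. Bonalli, A. Cauligi, A. Bylard, and M. Pavone, "GuSTO: Guaranteed sequential trajectory optimization via sequential convex programming," in *Proc. IEEE Conf. on Robotics and Automation*, 2019.

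[4] R. Bonalli, T. Lew, and M. Pavone, "Analysis of theoretical and numerical properties of sequential convex programming for continuous-time optimal control," arXiv:2009.05038.

[5] D. Luo, P. Elango, and B. Açıkmeşe, "Remarks on 'Successive convexification: A superlinearly convergent algorithm for non-convex optimal control problems'," arXiv:2403.00733.

[6] S. Wang, M. Feng, Y. Chen, Y. Gao, and X. Yin, "Chance-constrained neural MPC under uncontrollable agents via sequential convex programming," arXiv:2504.03293.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[8] J. M. Martínez and B. F. Svaiter, "A practical optimality condition without constraint qualifications for nonlinear programming," *J. Optimization Theory and Applications*, vol. 118, 2003.

[9] R. Andreani, G. Haeser, and J. M. Martínez, "On sequential optimality conditions for smooth constrained optimization," *Optimization*, vol. 60, 2011.

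[10] O. L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints," *J. Mathematical Analysis and Applications*, vol. 17, 1967.

[11] J. B. Rosen, "The gradient projection method for nonlinear programming. Part II. Nonlinear constraints," *J. SIAM*, vol. 9, 1961.

[12] P. Gordan, "Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten," *Mathematische Annalen*, vol. 6, 1873.

[13] A. Dax, "A new theorem of the alternative," *Mathematical Programming*, vol. 47, pp. 297–299, 1990.

[14] D. M. Topkis and A. F. Veinott, Jr., "On the convergence of some feasible direction algorithms for nonlinear programming," *SIAM J. Control*, vol. 5, 1967.

[15] Ş. İ. Birbil, J. B. G. Frenk, and G. J. Still, "An elementary proof of the Fritz-John and Karush–Kuhn–Tucker conditions in nonlinear programming," *European J. Operational Research*, vol. 180, no. 1, pp. 479–484, 2007.

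## APPENDIX

### A. What the Printed Assumptions Imply

**Proposition 2.** *Let Assumptions 1, 2 and 3 hold, let $\delta=\lim_j\|d^j\|$, and let $\bar z$ be any cluster point of $(z^j)$. Put*
$$C=\max\Big\{\|H(\bar z)\|,\ \max_i\|\nabla g_i(\bar z)\|,\ 2\omega_{\max}\varphi'(\delta^2)\Big\}.$$
*There is a unit vector $(\alpha,\lambda,\zeta)$ with $\alpha\ge0$ and $\zeta\ge0$ such that $\|h(\bar z)\|$, every $g_i(\bar z)$, every $|\zeta_ig_i(\bar z)|$, and the norm of the left side of (2) at $\bar z$ are all at most $C\delta$.*

*Proof.* By (1), we may choose $J$ along which $z^j\to\bar z$, $d^j\to\bar d$ and $\nabla\psi_j(d^j)\to b$, with $\|\bar d\|=\delta$ and $\|b\|\le C\delta$. In the limit, the constraints of Problem 2 give
$$h(\bar z)+H(\bar z)\bar d=0,\qquad g_i(\bar z)+\langle\nabla g_i(\bar z),\bar d\rangle\le0.$$
These yield the bounds on $h(\bar z)$ and $g_i(\bar z)$.

Now repeat the proof of Theorem 1 with
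$$a_0=\nabla c(\bar z)+b,\qquad I=\{i:g_i(\bar z)+\langle\nabla g_i(\bar z),\bar d\rangle=0\}.$$
The rank-deficient case and (3) are unchanged. If $p\neq0$, the three left sides in (4) converge to $-\langle a_0,p\rangle$, $-\langle a_i,p\rangle$ and $g_i(\bar z)+\langle\nabla g_i(\bar z),\bar d\rangle$. All of these are negative, so the same contradiction arises.

We obtain a nonzero multiplier with $\alpha\ge0$, $\zeta\ge0$ and $\zeta_i=0$ for $i\notin I$, for which the left side of (2) equals $-\alpha b$. Scale it to unit norm. The remaining bounds follow from $\|b\|\le C\delta$ and from $|g_i(\bar z)|\le C\delta$ for $i\in I$. $\square$
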